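# A superpolynomial lower bound for double pivot column generation with full column deletion

Claude

*Autonomous unpublished manuscript*

**Abstract** A double pivot enters two improving variables whenever two exist. This paper shows that, in column generation, this requirement can defeat every entering rule. The method studied starts without priced columns, keeps all slack and free variables in its subproblems, and retains only an inclusion-minimal set of columns that attains the current value. If reduced costs are uniquely determined, then some choice of one column per iteration finishes in linearly many iterations. In contrast, there are such linear programs with at most $N$ variables and constraints on which every sequence of double pivots has $N^{\Omega(\log N/\log\log N)}$ iterations. The bound survives when up to $N^{1-\varepsilon}$ columns may enter together. It is not proved for the original double pivot simplex method. For both methods, under nondegeneracy assumptions, some sequence of $2^{O(\sqrt n\log n)}$ iterations solves any bounded instance with $n$ columns.

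**Keywords** Linear programming · Double pivots · Multiple pivots · Column generation · Lower bounds

**Mathematics Subject Classification** 90C05 · 90C49 · 90C60

## 1 Introduction

Klee and Minty (1972) proved that the simplex method can need exponentially many iterations under Dantzig's rule. One response is to do more work per iteration. Vitor and Easton (2018) created the double pivot simplex method (DPSM), which optimizes over two variables with negative reduced costs. DPSM performs a classic pivot only when there is just one such variable. Those authors group DPSM with column generation as a multiple pivot method and propose entering three or more variables as future research.

Yang (2020) independently developed double pivots with a different entering rule. Yang, and later Yang and Vitor (2021), expressed the hope that such rules could lead to a strongly polynomial algorithm. A lower bound for one rule does not settle this question, because another pair of variables might perform better.

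Several lower bounds cover classes of rules. Black (2024) treats shadow and steepest edge rules, and Disser et al. (2025) treat rules that see only rankings of the improving variables. Schurr and Szabó (2005) defeat specific jumping algorithms on abstract cubes. Klein and Young (2015) give polynomial lower bounds for Dantzig–Wolfe type approximation algorithms. Superpolynomial bounds for all rules are known for the active-set method, but they use nonlinear objectives (Disser and Mosis 2025; Bach et al. 2025).

This paper proves a superpolynomial bound for all rules with a linear objective. The bound concerns a column generation form of double pivoting, started from the empty set of columns, that differs from DPSM in two ways:

1. All slack variables remain in every subproblem.
2. Columns are deleted until no further deletion preserves the objective value.

The second step is the basis computation of LP-type problems (Sharir and Welzl 1992). It is stronger than deleting nonbasic columns, and the proof needs it. The entering and deleted columns may be selected with unlimited computation and full knowledge of the instance.

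In this setting, a well chosen sequence of single columns always has linear length (Theorem 1), while every sequence of double pivots can have length $N^{\Omega(\log N/\log\log N)}$ (Theorem 3). Triple and much wider pivots do not help (Corollary 1). To the author's knowledge, no earlier superpolynomial bound for a multiple pivot method on linear programs of polynomial size covers all entering rules. Theorem 4 shows that such a bound cannot be raised to $2^{\Omega(n)}$, either here or for DPSM on nondegenerate problems.

Section 2 defines the method. Section 3 builds the instances, and Sect. 4 proves the lower bound. Section 5 gives the upper bound, and Sect. 6 lists open problems.

## 2 Column generation basics and background information

A master linear program (MLP) has the form maximize $c^Tx+d^Tu$ subject to $Ax+Du\le b$ and $x\ge0$, where $x\in\mathbb R^H$ and $u$ is free. The elements of $H$ are called columns. For $G\subseteq H$, let $w(G)$ be the optimal value when $x_h=0$ for all $h\notin G$. All of these values are assumed finite. Write $G+h$ and $G-h$ for adding and removing one column. The improving columns of $G$ are
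$$V(G)=\{h\in H: w(G+h)>w(G)\}.$$

An MLP is *regular* if, for each $G$, all optimal dual solutions $y$ of the restricted problem give the same reduced costs $y^TA-c^T$. In this case, $V(G)$ is exactly the set of columns with negative reduced cost. Indeed, adding columns with nonnegative reduced costs keeps $y$ dual feasible. Conversely, if $w(G+h)=w(G)$, then an optimal dual solution for $G+h$ is optimal for $G$ and prices $h$ nonnegatively. The same argument shows that a regular MLP satisfies
$$G'\cap V(G)=\emptyset\quad\Longrightarrow\quad w(G\cup G')=w(G).\tag{1}$$

A *core* of $G$ is an inclusion-minimal $B\subseteq G$ with $w(B)=w(G)$. Algorithm 1 has a width $k\ge2$, and $k=2$ gives double pivots.

**Algorithm 1** Multiple pivot column generation with full deletion

```
1: B ← ∅;
2: while V(B) ≠ ∅ do
3:    Select any Q ⊆ V(B) with min{2, |V(B)|} ≤ |Q| ≤ k;
4:    Replace B with any core of B ∪ Q;
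5: return B;
```

Each iteration increases $w(B)$. On a regular MLP, (1) implies that the algorithm ends with $w(B)=w(H)$. A *classic pivot* is an iteration with $|Q|=1$. The following elementary fact is in the spirit of known short pivot sequences, such as that of Forsgren and Wang (2019). It is an existence statement and does not provide an efficient rule.

**Theorem 1** *Every regular MLP can be solved from $B=\emptyset$ by at most $|H|$ classic pivots.*

*Proof* Assume $B\neq\emptyset$ is its own core, and select $h\in B$ that maximizes $w(B-h)$. Suppose $w(B-h-h')=w(B-h)$ for some $h'\in B-h$. Since $w(B-h-h')\le w(B-h')\le w(B-h)$, neither $h$ nor $h'$ improves $B-h-h'$. Then (1) gives $w(B)=w(B-h-h')$, a contradiction. Thus, $B-h$ is its own core, and a classic pivot leads from $B-h$ to $B$. Repeating this argument from a core of $H$ down to $\emptyset$ proves the result. □

## 3 The nested construction

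The instances are described by concave piecewise linear functions, which Sect. 4.1 converts into linear programs. Each level of the construction forces $m$ solutions of the previous level while making far fewer than $m$ copies of its columns.

Fix integers $k\ge2$ and $K\ge1$. Let $s=K^2+1$, let $q$ be a prime with $s\le q\le 2s$, and let $m=q^{K+1}$. The *colors* $1,\dots,s$ are viewed as distinct elements of $\mathbb F_q$. Let $a_1,\dots,a_m$ be the polynomials over $\mathbb F_q$ of degree at most $K$. As in the codes of Reed and Solomon (1960), any two of them agree on at most $K$ colors. Define
$$n_0=s,\qquad n_{\ell+1}=sq\,n_\ell+ms(k+1),\qquad n=n_K,\qquad \Lambda=7n^2 .$$

Level $\ell\in\{0,\dots,K\}$ consists of a set $H_\ell$ of $n_\ell$ colored columns, in which every color occurs, and a concave piecewise linear function $f_\ell:\mathbb R^{H_\ell}\to\mathbb R$. Let $\mathbf 1_G$ be the indicator vector of $G$, and let $\mathbf 1$ be the vector of ones. The construction maintains three properties.

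- **(P1)** $f_\ell$ is nondecreasing, and $f_\ell(x+\tau\mathbf 1)\le f_\ell(x)+\Lambda\tau$ for $\tau\ge0$.
- **(P2)** Raising all columns of any $\ell K+1$ colors by $\tau\ge0$ raises $f_\ell$ by at least $\tau$.
- **(P3)** $f_\ell^\circ\le f_\ell\le f_\ell^\circ+C_\ell$ for some positively homogeneous function $f_\ell^\circ$ and integer $C_\ell\ge0$.

Level 0 has one column of each color, $f_0(x)=\sum_h x_h$, and $C_0=0$.

An *offset* is a vector $\delta$ with $\|\delta\|_\infty\le1/(4\Lambda)$. Offsets are used later to obtain regularity. Given an offset and a nondecreasing function $f$, define
$$f[G]=\lim_{\tau\to\infty}f(\delta+\tau\mathbf 1_G).$$
By (P1), the offset changes $f_\ell$ by at most $1/4$. By (P3), $f_\ell(0)\ge0$, and $f_\ell(\tau\mathbf 1_G)$ either stays at most $C_\ell$ or tends to infinity. Therefore,
$$f_\ell[G]\in[-\tfrac14,\,C_\ell+\tfrac14]\cup\{\infty\},\qquad f_\ell[\emptyset]<\infty.\tag{2}$$

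For $\lambda\in\mathbb R^s$, let $\mu_t(\lambda)$ be the mean of the $s-t+1$ smallest entries. This function is concave, nondecreasing, and at most the $t$th largest entry. Raising any $t$ entries by $\tau$ raises $\mu_t$ by at least $\tau/s$.

Assume that level $\ell<K$ has been built. Write $f=f_\ell$, $t=\ell K+1$, and $t'=t+K\le s$. Let $\chi(h)$ be the color of $h$, and define
$$\varphi(\lambda)=\mu_t(\lambda)+\Lambda\min\{0,\lambda_1,\dots,\lambda_s\}.$$
The first lemma shows that $\varphi$ never gains more than $f$ loses when the colors are shifted down by $\lambda$.

**Lemma 1** *If $x'_h=x_h-\lambda_{\chi(h)}$ for all $h\in H_\ell$, then $f(x')+\varphi(\lambda)\le f(x)$.*

*Proof* Move from $x'$ to $x$ in two steps. First add the positive parts of the $\lambda_j$. By (P2), $f$ rises by at least the $t$th largest positive part, which is at least $\mu_t(\lambda)$. Then subtract the negative parts. By (P1), $f$ falls by at most $\Lambda$ times the largest negative part. □

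Level $\ell+1$ has *rounds* $i\in\{1,\dots,m\}$ and *cells* $J\in\{1,\dots,s\}$. Its columns are:

- a *copy* $(J,h,a)$ of color $\chi(h)$ for every cell $J$, $h\in H_\ell$, and $a\in\mathbb F_q$;
- a *key* $e(i,J,p)$ of color $J$ for every round $i$, cell $J$, and residue $p$ modulo $k$;
- a *pause column* $\pi(i,j)$ of color $j$ for every round $i$ and color $j$.

The *current copies* of $(i,J)$ are the columns $(J,h,a_i(\chi(h)))$ for $h\in H_\ell$. The other copies in cell $J$ form a set $R(i,J)$ of size $r=(q-1)n_\ell$. The *trace* $G^{i,J}$ of a set $G$ consists of the $h\in H_\ell$ whose current copy is in $G$. The set $G$ *fills* $(i,J)$ if, for at least $t'$ colors, it contains every column of $R(i,J)$ of that color.

Fix $(i,J)$, and let $\nu_j(x)$ be the minimum of $x$ over the columns of $R(i,J)$ with color $j$. Define
$$X_{i,J}(x)=\sum_{h\in R(i,J)}\min\{x_h,1\}+s\,\mu_{t'}(\nu_1(x),\dots,\nu_s(x)).$$
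The fill, release, and pause functions are
$$F_{i,J}(x)=\min_{p\in\{0,\dots,r\}}\big\{(2r+1-2p)X_{i,J}(x)+p^2+x_{e(i,J,p)}\big\},\tag{3}$$
$$E_i(x)=\sum_{J=1}^s\ \min_{i'<i,\ p}x_{e(i',J,p)}\quad(i\ge2),\qquad P_i(x)=\sum_{j=1}^s x_{\pi(i,j)}.$$

Round $i$ has the following *stages*, with the release omitted when $i=1$:
$$\mathrm{Fill}(i,1),\dots,\mathrm{Fill}(i,s),\ \mathrm{Release}(i),\ \mathrm{Pause}(i),\ \mathrm{Run}(i,1),\dots,\mathrm{Run}(i,s).$$
Number all stages consecutively from 0, round by round. Let $W=\max\{C_\ell,3r^2\}+1$, and let $\sigma(S)$ be $W$ times the number of stage $S$. The *window* of $S$ is $[\sigma(S)-\frac12,\ \sigma(S)+W-\frac12)$.

All $m$ runs of a cell share one copy of $f$. For $\lambda=(\lambda_{j,a})$ indexed by colors $j$ and elements $a\in\mathbb F_q$, let
$$x^\lambda_h=\min_{a}\{x_{(J,h,a)}-\lambda_{\chi(h),a}\},\qquad \lambda^i=(\lambda_{j,a_i(j)})_{j=1}^s,$$
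and define the cell function
$$\rho_J(x)=\max_\lambda\Big\{f(x^\lambda)+\min_i\big[\sigma(\mathrm{Run}(i,J))+\varphi(\lambda^i)\big]\Big\}.\tag{4}$$
Let $x^{i,J}$ be the restriction of $x$ to the current copies of $(i,J)$. Since $x^\lambda_h\le x^{i,J}_h-\lambda^i_{\chi(h)}$, Lemma 1 gives
$$\rho_J(x)\le\sigma(\mathrm{Run}(i,J))+f(x^{i,J})\quad\text{for every }i.\tag{5}$$
In particular, the piecewise linear maximum in (4) is finite and attained.

The *blocks* of level $\ell+1$ are the functions
$$\sigma(\mathrm{Fill}(i,J))+F_{i,J},\qquad \sigma(\mathrm{Release}(i))+E_i,\qquad \sigma(\mathrm{Pause}(i))+P_i,\qquad \rho_J .$$
Define $f_{\ell+1}$ to be the minimum of all blocks, and let $C_{\ell+1}=\sigma(\mathrm{Run}(m,s))+W-1$.

**Lemma 2** *The function $f_{\ell+1}$ is concave, piecewise linear, and satisfies (P1)–(P3). On any set $G$, each fill, release, or pause block has a value that is infinite or lies in the window of its stage.*

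*Proof* It suffices to verify the properties for each block. Every operation used preserves concavity, piecewise linearity, and monotonicity in $x$.

The slopes $2r+1-2p$ in (3) lie between 1 and $2r+1$. Thus, each term of (3) satisfies (P1), because $(2r+1)(r+s)+1\le\Lambda$. Raising $t'$ colors by $\tau$ raises $X_{i,J}$ by at least $\tau$, which gives (P2). Both properties are immediate for $E_i$ and $P_i$. Raising a color by $\tau$ raises the corresponding entries of $x^\lambda$ by $\tau$, so $\rho_J$ inherits both properties from $f$.

For (P3), $E_i$ and $P_i$ are already homogeneous. In (3), delete $p^2$ and replace $\min\{x_h,1\}$ with $\min\{x_h,0\}$. This gives a homogeneous function and lowers $F_{i,J}$ by at most $(2r+1)r\le3r^2$. In (4), delete the constants $\sigma$ and replace $f$ with $f_\ell^\circ$. This gives a homogeneous function and lowers $\rho_J$ by at most $C_{\ell+1}$. The statement about windows follows as in (2). □

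The next two lemmas evaluate the fill and cell functions. Let $\eta(p)=p(2r+1-p)$, and observe that $\eta(p+1)\ge\eta(p)+2$ for $0\le p<r$.

**Lemma 3** *If $G$ fills $(i,J)$ or contains all keys of $(i,J)$, then $F_{i,J}[G]=\infty$. If $G$ does not fill $(i,J)$ and $\gamma=|G\cap R(i,J)|$, then*
$$F_{i,J}[G]=\min\{\theta_p: 0\le p\le r,\ e(i,J,p)\notin G\},$$
*where $\theta_p$ does not depend on which keys are in $G$ and is within $1/4$ of $\eta(\gamma)+(\gamma-p)^2$.*

*Proof* In the first two cases, every term of (3) tends to infinity. Assume $G$ does not fill $(i,J)$. With zero offset, at least $s-t'+1$ of the $\nu_j$ remain zero, so $X_{i,J}$ tends to $\gamma$. Furthermore, $(2r+1-2p)\gamma+p^2=\eta(\gamma)+(\gamma-p)^2$. The offset changes each term by at most $1/4$. □

**Lemma 4** *Every $G$ satisfies $\rho_J[G]\ge\sigma(\mathrm{Run}(1,J))-\frac14$. If $G$ fills $(i,J)$, then*
$$\rho_J[G]=\sigma(\mathrm{Run}(i,J))+f[G^{i,J}],$$
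*where $f$ has offset $\delta^{i,J}$. This value is infinite or lies in the window of $\mathrm{Run}(i,J)$.*

*Proof* Taking $\lambda=0$ proves the first statement. Assume $G$ fills $(i,J)$, and let $\Gamma$ be a set of $t'$ colors that shows this. Inequality (5) gives one direction of the equation.

For the other direction, fix $\tau\ge0$ and a large $M$. Set $\lambda_{j,a_i(j)}=0$. For $a\ne a_i(j)$, set $\lambda_{j,a}=M$ if $j\in\Gamma$ and $\lambda_{j,a}=-(\tau+1)$ otherwise. Let $x-\delta$ equal $\tau$ on the current copies in $G$, equal $M+\tau+1$ on the columns of $R(i,J)$ with colors in $\Gamma$, and equal zero elsewhere. Then $x-\delta$ is nonnegative and supported on $G$.

The current copy attains each minimum in $x^\lambda$, so $x^\lambda=\delta^{i,J}+\tau\mathbf 1_{G^{i,J}}$. Also, $\varphi(\lambda^i)=0$. If $i'\ne i$, then $a_{i'}$ differs from $a_i$ on at least $t'-K=t$ colors of $\Gamma$. Hence,
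$$\varphi(\lambda^{i'})\ge M/s-(\Lambda+1)(\tau+1).$$
For large $M$, round $i$ attains the minimum in (4). Consequently, $\rho_J[G]\ge\sigma(\mathrm{Run}(i,J))+f(\delta^{i,J}+\tau\mathbf 1_{G^{i,J}})$. Letting $\tau\to\infty$ proves the equation, and (2) gives the last statement. □

Thus, filling $(i,J)$ satisfies all earlier runs of cell $J$ without any current copy. The keys allow an old fill requirement to be canceled, so that its columns can be deleted and used again. Example 1 shows why double pivots cannot use the keys to skip a fill.

*Example 1* Let $K=1$, $q=k=2$, $\ell=0$, and $\delta=0$. Write $R(i,J)=\{h_1,h_2\}$, and call the keys $e_0$ and $e_1$. The fill function is
$$\min\{5X+x_{e_0},\ 3X+1+x_{e_1},\ X+4+x_{e_0}\}.$$
Consider this function alone. The empty set has value 0 and improving columns $h_1$, $h_2$, and $e_0$. A classic pivot on $e_0$ gives value 1, and a second classic pivot on $e_1$ gives value $\infty$.

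A double pivot that enters $e_0$ must also enter another column, say $h_1$. Both $\{e_0,h_1\}$ and $\{h_1\}$ have value 4, so $e_0$ is deleted immediately.

## 4 Multiple pivots on the nested construction

Algorithm 1 can be applied with $w(G)=f_\ell[G]$. A sequence $B_0=\emptyset,B_1,\dots$ produced in this way is *complete* if it reaches the value $\infty$.

Consider a complete sequence at level $\ell+1$, with any offset. A set is *at* a stage if its value lies in that stage's window. The words *before* and *after* are used in the same way. "Before $\mathrm{Release}(m+1)$" means that the value is finite.

The value $w(B)$ is the minimum of the block values, so an improving column must raise every block that attains this minimum. By Lemma 2, a key of $(i,J)$ can enter only at $\mathrm{Fill}(i,J)$ or at $\mathrm{Release}(i')$ with $i'>i$. Similarly, a pause column of round $i$ can enter only at $\mathrm{Pause}(i)$. No set without such a column is after $\mathrm{Pause}(i)$. Therefore, the sequence visits every pause.

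**Lemma 5** *A member of the sequence that is before $\mathrm{Release}(i+1)$ contains no key of round $i$. If it is also after $\mathrm{Fill}(i,J)$, then it fills $(i,J)$.*

*Proof* A set after $\mathrm{Fill}(i,J)$ gives that fill block an infinite value. Thus, the second statement follows from the first and Lemma 3.

The first statement is proved by induction along the sequence, for all $i$ together. Assume it holds for $B$. Let $G=B\cup Q$, and let $B'$ be the selected core of $G$. Suppose $B'$ is before $\mathrm{Release}(i+1)$ and contains a key $e$ of $(i,J)$. Then $B$ has no key of round $i$, so $e\in Q$ and $B$ is at $\mathrm{Fill}(i,J)$. Write $F=F_{i,J}$, $R=R(i,J)$, and $\sigma=\sigma(\mathrm{Fill}(i,J))$.

No block other than $\sigma+F$ has a value in this window on any superset of $B$. Only the cell blocks require an argument. For $i=1$, use the first statement of Lemma 4. For $i>1$, the induction hypothesis shows that $B$ fills $(i-1,J')$ for every $J'$, and the last statement of Lemma 4 applies.

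Let $\gamma=|B\cap R|$. Lemma 3 now gives
$$V(B)=(R\setminus B)\cup\{e(i,J,\gamma)\}.$$
Since $B$ does not fill $(i,J)$, this set has at least two elements. Hence, $Q$ consists of $e=e(i,J,\gamma)$ and between 1 and $k-1$ columns of $R$. Consequently, $\gamma'=|G\cap R|$ is not congruent to $\gamma$ modulo $k$.

Deleting $e$ from the core $B'$ lowers its value. The release blocks that contain $e$ have later windows, so they are not responsible. Thus,
$$\sigma+F[B'-e]<w(B')\le\sigma+F[B'].\tag{6}$$
In particular, $B'$ does not fill $(i,J)$. It has only one key of $(i,J)$, so $F[B']$ is finite. Therefore, $w(G)=w(B')$ lies in the window of $\mathrm{Fill}(i,J)$, and
$$w(B')=\sigma+F[G]\ge\sigma+\eta(\gamma')-\tfrac14 .$$

Let $\gamma''=|B'\cap R|$. If $\gamma''<\gamma'$, then $B'$ lacks the key of term $\gamma''$ or of term $\gamma''+1$. This gives $F[B']\le\eta(\gamma'')+\frac54\le\eta(\gamma')-\frac34$, which contradicts (6). So $\gamma''=\gamma'$. The smallest term in Lemma 3 is then $\theta_{\gamma'}$, whose key is not $e$. Hence, $F[B'-e]=F[B']$, which also contradicts (6). □

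**Theorem 2** *For every $\ell\le K$ and every offset, each complete sequence of Algorithm 1 with width $k$ at level $\ell$ has at least $m^\ell$ iterations.*

*Proof* The case $\ell=0$ follows from (2). Assume the result for level $\ell$, and consider a complete sequence at level $\ell+1$. It suffices to find, for each round $i$, at least $m^\ell$ iterations that start at a run stage of that round.

Let $\mathcal B$ consist of the members of the sequence at $\mathrm{Pause}(i)$ or at a run stage of round $i$. These members are consecutive, and the first is at $\mathrm{Pause}(i)$. By Lemma 5, each fills $(i,J')$ for every $J'$. By Lemmas 2 and 4, the value of each is attained only by the block that belongs to its stage.

If $i=1$, let $J=1$. If $i>1$, then $E_i$ is infinite on the last member of $\mathcal B$. This member therefore contains all keys from earlier rounds of some cell $J$. No key enters at the stages under consideration, so every member of $\mathcal B$ contains these keys. Write $\sigma=\sigma(\mathrm{Run}(i,J))$.

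Let $B\in\mathcal B$ and $h\in B^{i,J}$. Deleting the current copy of $h$ lowers $w(B)$, because $B$ is a core. This copy occurs only in $\rho_J$ and in functions $F_{i',J}$ with $i'\ne i$. Those with $i'<i$ stay infinite because of their keys, and those with $i'>i$ have later windows. Thus, $\rho_J$ causes the decrease. The smaller set still fills $(i,J)$, so Lemma 4 gives
$$\sigma+f[B^{i,J}-h]<w(B)\qquad\text{for all }B\in\mathcal B\text{ and }h\in B^{i,J}.\tag{7}$$

If $B\in\mathcal B$ is before $\mathrm{Run}(i,J)$, then (2) and (7) force $B^{i,J}=\emptyset$. No copy in cell $J$ improves such a $B$, because none occurs in the block that attains $w(B)$. The next set therefore has an empty trace and a value of at most $\sigma+f[\emptyset]$. Consequently, the sequence arrives at $\mathrm{Run}(i,J)$ with an empty trace.

Now assume $B$ is at $\mathrm{Run}(i,J)$. Then $w(B)=\sigma+f[B^{i,J}]$, and all other blocks lie beyond this window. By Lemma 4, $V(B)$ consists exactly of the current copies of the columns that improve $B^{i,J}$ at level $\ell$. Thus, $Q^{i,J}$ is a permitted entering set for $B^{i,J}$.

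Let $G=B\cup Q$, and let $B'$ be the selected core. If $f[G^{i,J}]$ is finite, then $B'$ is again at $\mathrm{Run}(i,J)$ and $f[B'^{\,i,J}]=f[G^{i,J}]$. By (7), the trace of $B'$ is a core of $G^{i,J}$. If $f[G^{i,J}]=\infty$, then any core of $G^{i,J}$ ends a complete sequence at level $\ell$.

The iterations that start at $\mathrm{Run}(i,J)$ therefore correspond one to one to the iterations of a complete sequence at level $\ell$. By induction, there are at least $m^\ell$ of them. □

### 4.1 The linear programs and degeneracy

It remains to write $f_K$ as a small linear program and to make the reduced costs unambiguous. The second step is the perturbation technique of Charnes (1952).

**Theorem 3** *For all $k\ge2$ and $K\ge2$, there is a regular MLP with $N\le k\,2^{O(K\log K)}$ variables and constraints, and rational data of encoding length polynomial in $N$, on which every execution of Algorithm 1 with width $k$ has at least $K^{2K^2}$ iterations. The same MLP can be solved from $\emptyset$ by at most $N$ classic pivots.*

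*Proof* Consider the problem
$$\text{maximize } z\quad\text{subject to}\quad z\le f_K(\delta+x),\quad z\le C_K+1,\quad x\ge0 .$$
Represent each minimum in the construction by a free variable that is bounded above by its arguments. This is valid because every minimum is used in a nondecreasing way. The $\lambda$ in (4) become free variables. For $\mu_t$, use the standard identity (Ogryczak and Tamir 2003)
$$\mu_t(\lambda)=\max_\theta\Big\{\theta+\frac1{s-t+1}\sum_j\min\{0,\lambda_j-\theta\}\Big\}.$$
The result is an MLP with column set $H_K$.

The system for level $\ell+1$ contains $s$ copies of the system for level $\ell$ and $O(msn)$ further variables and constraints. Since
$$n\le(sq)^K\,ms(k+2)\le2k\,q^{3K+2},$$
its final size is $N=O(s^Kmsn)\le k\,2^{O(K\log K)}$. Also, $C_{\ell+1}\le m(2s+2)(C_\ell+3n^2+1)$. Thus, apart from $\delta$, every number has $O(K\log n)$ bits.

Number the columns $1,\dots,n$, and set $\delta_h=\epsilon^h$. The offset changes the right-hand side from $b$ to $b-A\delta$ and leaves every dual feasible region unchanged. If two dual vertices have different vectors $y^TA$, then the difference of their objective values is a nonzero polynomial in $\epsilon$. The same holds for the objective value of an extreme ray with $y^TA\neq0$. These polynomials have coefficients of polynomial encoding length, uniformly in $G$. Hence, some $\epsilon=2^{-\mathrm{poly}(N)}\le1/(4\Lambda)$ is smaller than all of their positive roots. For this $\epsilon$, the vector $y^TA$ is constant on each optimal dual face, and the MLP is regular.

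Finally, $w(G)=\min\{f_K[G],C_K+1\}$. By (2), the cap only replaces the value $\infty$ with $C_K+1$. Since (P2) gives $f_K[H_K]=\infty$, every execution is a complete sequence. Theorem 2 gives at least $m^K=q^{K(K+1)}\ge K^{2K^2}$ iterations. The last statement is Theorem 1. □

**Corollary 1** *Fix $0<\varepsilon<1$. For every sufficiently large $N$, some regular MLP with at most $N$ variables and constraints requires $N^{\Omega(\log N/\log\log N)}$ iterations in every execution of Algorithm 1 with any width $2\le k\le N^{1-\varepsilon}$.*

*Proof* Apply Theorem 3 with $k=\lfloor N^{1-\varepsilon}\rfloor$ and the largest $K$ for which its size bound is at most $N$. Then $K\log K=\Theta(\log N)$, with constants that depend on $\varepsilon$. An execution with a smaller width is also an execution with this width. □

## 5 An upper bound for double pivots

This section limits how far Theorem 3 can be strengthened. The proof adapts the reachability argument of Kalai and Kleitman (1992) and Kalai (1992). Their recursion optimizes within a face. A double pivot may be forced out of a face that has only one improving edge left, so the proof below counts these events.

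**Theorem 4** *In each of the following settings, some choice of entering variables reaches an optimum in $2^{O(\sqrt n\log n)}$ iterations:*

(i) *Algorithm 1 with $k=2$ and any fixed deletion rule, on a regular MLP with $n$ columns;*

(ii) *DPSM from any feasible basis, on a bounded standard form linear program with $n$ variables (including slacks) and no degenerate feasible basis, where any two variables with negative reduced costs may be selected.*

*Proof* In (ii), let $H$ be the set of all variables, let $B$ be the basis, and let $V(B)$ be the variables with negative reduced costs. Let $w(G)$ be the optimum when only $G$ may be used. In both settings, an iteration increases $w(B)$ and ends inside $B\cup Q$. Furthermore, $B\subseteq G$ and $V(B)\cap G=\emptyset$ imply $w(B)=w(G)$.

A *path in $G$* is a sequence of iterations that each enter two columns of $G$. Let $T(n)$ be the least number with the following property. Whenever $L\subseteq B\subseteq G$ and $|G\setminus L|\le n$, some path in $G$ of length at most $T(n)$ leads from $B$ to a set that omits an element of $L$ or has at most one improving column in $G$. Since values increase, $T(n)\le2^n$.

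Assume $U=G\setminus L$ has $n\ge16$ elements. Let $g=\lceil\sqrt n\,\rceil$ and $T'=T(n-g)$. The required path is built in phases. If any path examined in a phase drops an element of $L$, follow that path and stop. Assume that this does not occur.

A phase that starts from $B$ builds a tree. Each node is a list $S$ of distinct elements of $U$, together with a set $B_S\subseteq G\setminus S$ that is reachable from $B$ in at most $|S|T'$ iterations. The root is the empty list with the set $B$. Let $U_S$ consist of the $h\in U\setminus S$ for which some path in $G\setminus S$, of length at most $T'$, leads from $B_S$ to a set without $h$.

If $|U_S|>n-g$, then $S$ has one child for each $h\in U_S$, obtained by appending $h$ and following such a path. Otherwise, $S$ is a leaf. At a leaf, apply the definition of $T'$ to
$$G\setminus(S\cup U_S)\subseteq B_S\subseteq G\setminus S .$$
No element of the first set can be dropped within $T'$ iterations. Thus, a set $B'_S$ with at most one improving column in $G\setminus S$ is reached. If the root is a leaf, then the required path is complete. If not, every leaf satisfies
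$$w(B'_S)=w\big(G\setminus(S+e)\big)\quad\text{for some }e\in U.\tag{8}$$
Here $e$ is the remaining improving column, or any element of $S$ if there is none.

The phase moves to a set $B'_S$ of greatest value. If this set has at most one improving column in $G$, then the path is complete. Otherwise, the phase performs one more iteration in $G$. A phase uses at most $(g+1)T'+1$ iterations.

Give each pair $(S,e)$ the weight $n^{-|S|}$. The tree has depth at most $g$, and every internal node has more than $n-g$ children. Hence, the pairs in (8) have total weight at least $(1-g/n)^g\ge\exp(-4)$. In every phase but the last, their values are at least the phase's starting value and less than its final value. No pair can therefore occur in two such phases. All pairs with $1\le|S|\le g$ have total weight at most $gn$, so there are $O(gn)$ phases.

Consequently, the path has length $O(n^2)\big(T(n-\lceil\sqrt n\,\rceil)+1\big)$. This recursion has depth $O(\sqrt n)$, which gives $T(n)=2^{O(\sqrt n\log n)}$.

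Now take $L=\emptyset$ and $G=H$. Within $T(n)$ iterations, at most one improving column remains. If there is one, say $e$, then the current value is $w(H-e)$, and a classic pivot is permitted. This happens at most once for each $e$. Thus, $(n+1)(T(n)+1)$ iterations suffice. □

## 6 Conclusions and future research

A double pivot gains at least as much as a classic pivot on either of its columns. This paper shows that, in column generation with full deletion, the loss over a whole execution can still be superpolynomial. Well chosen single columns always finish in linearly many iterations. Once a second improving column must enter whenever one exists, some instances require $N^{\Omega(\log N/\log\log N)}$ iterations under every rule, even with widths up to $N^{1-\varepsilon}$.

The main open problem is whether DPSM itself has a superpolynomial lower bound for all entering rules. The present proof does not give one, because it restarts each level through the deletion of unnecessary columns. A second problem is to close the gap between Theorems 3 and 4. A third is to replace full deletion with the deletion of nonbasic columns only.
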